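# Almost-Global Stability of Observer-Synchronized Grid-Forming Control: An Exact Reduced-Model Criterion and Conditions with Current Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract**—Chen *et al.* recently gave sufficient conditions for almost-global convergence of observer-synchronized (OBS) grid-forming control on an infinite bus, using a second-order model with quasi-steady-state currents. This paper sharpens that result and extends it beyond the reduced model. First, under the same assumptions, the reduced model is shown to be almost globally asymptotically stable if and only if the power reference lies between two limits given by min–max formulas. Second, the inductor currents and the transient-current feedback are retained, giving a sixth-order model of one inverter on a lossy series RL connection, without capacitor dynamics or current limiting. An explicit Lyapunov function yields algebraic sufficient conditions for its almost-global asymptotic stability. They hold for the first gain setting of Chen *et al.* at short-circuit ratios 1, 2, and 5 over stated power ranges. Third, with the ratio of grid-frequency deviation to observer gain fixed, the exact criterion is shown to govern the sixth-order model for sufficiently small observer gain, except possibly at the two limits.

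*Index Terms*—Grid-forming inverter, observer-synchronized control, current dynamics, almost-global stability.

## I. Introduction

A grid-forming (GFM) inverter has to regain synchronism after large disturbances. Almost-global asymptotic stability expresses this requirement: the operating point is stable and attracts all initial states outside a set of measure zero.

OBS control, introduced by Nurminen *et al.* [2], obtains synchronization from a disturbance observer. The stability analysis in [2] is small-signal, as is that of the related observer-based designs [3], [4]. The closest earlier work is by Chen *et al.* [1]. They reduce the closed loop to a planar system and prove almost-global convergence when two phase-excursion integrals are small enough [1, Theorem 1]. These conditions are only sufficient, and they fail close to the power-transfer limit. The reduction also removes the current dynamics, a restriction pointed out in [1].

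This restriction matters, because a full model and its quasi-steady-state reduction can have different stability properties [5]. Almost-global results with current dynamics are available for synchronous generators [5], [6], dispatchable virtual oscillator control [7], and hybrid angle control [8]. They do not cover OBS control. Here the frequency is a function of the voltage magnitude that is singular at zero, and the measured power enters the applied voltage directly.

Several classical ideas are used below. A threshold separating global convergence from sustained rotation goes back to Tricomi's study of the pendulum [9], and such a transition has been studied for droop control in [10]. Lemma 3 combines Leonov's nonlocal reduction [11] with a sinusoidal comparison curve that reproduces the pendulum bound of Hayes [12]. Theorem 3 uses a composite Lyapunov function in the manner of [13] and an energy function of Meyer [14].

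This paper treats one inverter on an infinite bus, with zero observer inductance, ideal voltage tracking, and no current limiting. Its contributions are as follows.

1) A necessary and sufficient condition is obtained for the reduced model under the assumptions of [1] (Theorem 1). For inductive grids, a closed-form inequality guarantees that the existence of the two equilibria suffices. At nominal frequency, it does not involve the gains $k_o$ and $k_v$ (Corollary 1).

2) Explicit sufficient conditions are obtained for the sixth-order model on a lossy series RL connection (Theorem 2). They require a bound on the transient-current gain. Under this bound, they hold up to the power-transfer limit whenever the power gain is small enough (Corollary 2).

3) The exact criterion, apart from its two boundary points, is transferred to the sixth-order model for small observer gain and a proportionally small frequency deviation (Theorem 3). The initial state and the transient-current gain are unrestricted.

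Section II gives the models, and Section III contains the stability analysis. Section IV evaluates the conditions for the parameters of [1], and Section V concludes.

## II. Modeling of OBS Control

Quantities are in per unit, and a dot is the derivative in normalized time $\tau$. For complex numbers, $\langle u,v\rangle=\Re(\bar uv)$, and the subscript $d$ marks the real part.

### A. Review of OBS Control

In the grid-synchronous frame, write the observer voltage as $\hat v=Vn$ with $n=e^{j\delta}$ and $V>0$. (The magnitude $V$ is called $\hat V$ in [1].) Let $i_a=i\bar n=i_d+ji_q$ be the current in the observer frame. With a constant grid-frequency deviation $\Delta\omega$, the closed loop is

$$\dot{\hat v}=k_o\Delta v-j\Delta\omega\,\hat v,\qquad \Delta v=n\big[k_p(p_r-Vi_d)+(1-jk_v)(v_r-V)\big],\tag{1}$$

$$l\dot i=\hat v+\Delta v-r_an\psi-U-zi,\qquad \dot\chi=k_a\psi,\qquad \psi=i_a-\chi .\tag{2}$$

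These are equations (2), (3), (6), and (7) of [1], with the voltage at the filter port equal to $U+z_{\rm th}i+l_g\dot i$. Thus $l=l_f+l_g$ is the sum of the filter and grid inductances, and

$$z=z_{\rm th}+j\Delta\omega l_f=r+jx=Ze^{j\phi}.$$

The constants $k_o,k_p,k_v,k_a,r_a,v_r,U,Z,l$ are positive.

### B. Nonlinear System Modeling and Reduction

Define

$$v_0=v_r+k_pp_r,\quad \kappa=k_ok_v-\Delta\omega,\quad V_\omega=\frac{k_ok_vv_r}{\kappa},\quad \beta=\frac{v_0}{V_\omega},\quad l_a=\frac{r_a}{k_a},$$

and put $\theta=\delta+\phi$, $w=V-V_\omega$, and $y=w/V$. Then (1)–(2) become the *sixth-order model*

$$\begin{aligned}\dot V&=k_o(v_0-V-k_pVi_d),\qquad \dot\theta=\kappa y,\qquad l_a\dot\chi=r_a\psi,\\ l\dot i_a&=v_0-k_pVi_d+jk_v(V-v_r)-r_a\psi-Ue^{-j\delta}-(z+jl\kappa y)i_a .\end{aligned}\tag{3}$$

Setting $l=0$ and $\psi=0$ and eliminating $i_a$ gives the *reduced model* of [1],

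$$G(V)\dot V=aV^2+b(\theta)V+c,\qquad \dot\theta=\kappa y,\tag{4}$$

where, with $B=k_ok_pU$,

- $G(V)=Z+k_pV\cos\phi$ and $a=-k_ok_p(\cos\phi+k_v\sin\phi)$,
- $b(\theta)=B\cos\theta+k_o(k_pk_vv_r\sin\phi-Z)$ and $c=k_oZv_0$.

As in [1], it is assumed throughout that $a<0$, $c>0$, $\kappa>0$, and $G(V)>0$ for all $V>0$. For (3), it is also assumed that $r>0$.

Let $I_0=[V_\omega+jk_v(V_\omega-v_r)]/z$ and $I(\theta)=I_0-(U/Z)e^{-j\theta}$. The loading parameter $\sigma$ of [1] is determined by

$$\beta=1+k_p(\Re I_0-U\sigma/Z).\tag{5}$$

Both models have their equilibria at $V=V_\omega$, $\cos\theta=\sigma$, with $i_a=\chi=I(\theta)$ in (3). There are none for $|\sigma|>1$, and the two equilibria merge at $|\sigma|=1$. For $|\sigma|<1$, put

$$\alpha=\arccos\sigma,\qquad \eta=1-\sin\alpha\in[0,1).$$

Model (4) can also be written as

$$\frac{G(V)}V\dot V=B(\cos\theta-\sigma)-h(V),\qquad h=yD,\qquad D(V)=|a|V+\frac c{V_\omega}.\tag{6}$$

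## III. Nonlinear Stability Analysis

The state space is a cylinder, with $\theta$ taken modulo $2\pi$. Boundedness of the phase refers to its lift to $\mathbb R$. A model is called *almost globally asymptotically stable* (AGAS) if $|\sigma|<1$ and the equilibrium at $\theta=\alpha$ is asymptotically stable and attracts almost every initial state with $V>0$.

### A. Equilibria and Phase Boundedness

**Lemma 1 (Equilibria and convergence).** *Let $|\sigma|<1$. In both models:*

*(a) the initial states attracted to the equilibrium at $\theta=-\alpha$ form a set of measure zero;*

*(b) a trajectory that stays in a compact subset of the cylinder and has $y\in L^2$ converges to an equilibrium.*

*Proof.* (a) At an equilibrium, the Jacobian of (4) has negative trace and determinant $\kappa B\sin\theta/G(V_\omega)$. Hence (4) has a hyperbolic sink at $\alpha$ and a saddle at $-\alpha$, as in [1, Lemma 1].

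For (3), the $4\times4$ Jacobian block $J_f$ of $(i_a,\chi)$ is Hurwitz. Indeed, along its linear flow, $\frac l2|i_a|^2+\frac{l_a}2|\chi|^2$ has derivative $-r|i_a|^2-r_a|\psi|^2-k_pV_\omega i_d^2$. The Schur complement of $J_f$ has $\theta$-row $(\kappa/V_\omega,0)$. Its entry $\partial\dot V/\partial\theta$ equals that of (4), since the term $jl\kappa y$ vanishes on $V=V_\omega$. The full determinant is therefore $\det J_f\cdot\kappa B\sin\theta/G(V_\omega)$, which is negative at $-\alpha$.

In even dimension, a negative determinant forces a positive eigenvalue. By the center-stable manifold theorem [15, Theorem III.7], every trajectory converging to this equilibrium eventually lies in a fixed manifold of positive codimension. This proves (a).

(b) Since $\dot y$ is bounded, $y\to0$. On the $\omega$-limit set, $V=V_\omega$ and $\theta$ is constant along each orbit. In (3), the pair $(i_a,\chi)$ then solves a linear system with matrix $J_f$ and constant input. It is bounded for all real times, so it is constant. The limit set thus consists of equilibria, and it is connected. ∎

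**Lemma 2 (Voltage trapping and energy).** *Let $|\sigma|<1$. Every trajectory of (4) enters and remains in the compact set $\{|h(V)|\le2B\}$. If its phase is bounded, it converges to an equilibrium.*

*Proof.* The function $h=|a|(V-V_\omega)+c(1/V_\omega-1/V)$ increases from $-\infty$ to $\infty$. By (6), $\dot V$ and $h$ have opposite signs where $|h|\ge2B$. Next, define

$$E(V)=\kappa\int_{V_\omega}^V\frac{G(v)(v-V_\omega)}{v^2}\,dv\ge0,\qquad H=E(V)+B(\sigma\theta-\sin\theta).$$

Then (6) gives

$$\dot E=-\kappa Dy^2+B(\cos\theta-\sigma)\dot\theta,\qquad \dot H=-\kappa Dy^2.\tag{7}$$

If $\theta$ is bounded, then $H$ is bounded below, so $y\in L^2$ and Lemma 1(b) applies. ∎

**Lemma 3 (Phase barrier).** *Let $|\sigma|<1$, $B_*>0$, and $P(\theta)=B_*[1-\cos(\theta+\alpha)]$. Let $S$ and $\theta$ be $C^1$ functions on a half-line such that $S\ge0$ whenever $P(\theta)=0$, and*

$$\dot S+2\rho S\le-m\dot\theta^2+B_*(\cos\theta-\sigma)\dot\theta.\tag{8}$$

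*Here $\rho>0$ and $m$ are continuous functions of time with $m_0:=\inf\,[m-B_*\eta/(2\rho)]>0$. If $S<P(\theta)$ at some time, then $\theta$ remains afterwards between two consecutive zeros of $P$. Otherwise, $\dot\theta\in L^2$.*

*Proof.* With $\vartheta=\theta+\alpha$,

$$B_*(\cos\theta-\sigma)-P'=-B_*[\sigma(1-\cos\vartheta)+\eta\sin\vartheta].$$

Since $\sigma^2+\eta^2=2\eta$, the Cauchy–Schwarz inequality bounds the square of this expression by $4B_*\eta P$. Hence $Y=S-P(\theta)$ satisfies

$$\dot Y+2\rho Y\le-m\dot\theta^2+2\sqrt{B_*\eta P}\,|\dot\theta|-2\rho P\le-m_0\dot\theta^2 .$$

Once negative, $Y$ stays negative, so $P(\theta)$ cannot vanish. If $Y\ge0$ throughout, then $\dot Y\le-m_0\dot\theta^2$, and integration gives $\dot\theta\in L^2$. ∎

### B. Exact Criterion for the Reduced Model

Let $\Phi(V)=\kappa\int_{V_\omega}^VG(v)(1-V_\omega/v)\,dv$. It maps each of $(0,V_\omega]$ and $[V_\omega,\infty)$ homeomorphically onto $[0,\infty)$. For a continuous, piecewise $C^1$, $2\pi$-periodic function $W(\theta)$, put

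$$\mathcal C[W]=\frac{d}{d\theta}\Phi(W)-aW^2-b(\theta)W,\tag{9}$$

where both one-sided values are counted at corners. Define

$$c_+=\inf_{W>V_\omega}\max_\theta\mathcal C[W],\qquad c_-=\sup_{0<W<V_\omega}\min_\theta\mathcal C[W],\qquad p_\pm=\frac1{k_p}\Big(\frac{c_\pm}{k_oZ}-v_r\Big).\tag{10}$$

None of these numbers depends on $p_r$. On the graph $V=W(\theta)$, model (4) gives

$$G(V)\frac d{d\tau}\big[V-W(\theta)\big]=c-\mathcal C[W].\tag{11}$$

**Theorem 1 (Exact criterion for the reduced model).** *Model (4) is AGAS if and only if $p_-<p_r<p_+$. In that case, every trajectory converges to an equilibrium.*

*Proof.* The condition is equivalent to $c_-<c<c_+$.

*Sufficiency.* Letting a constant $W$ tend to $V_\omega$ from above and from below shows that $aV_\omega^2+b(\theta)V_\omega+c$ takes both signs. Thus $|\sigma|<1$. By Lemmas 1 and 2, it remains to bound the phase.

Suppose that $\sup\theta=\infty$ along some trajectory. Then $V>V_\omega$ at some time. A later first return to $V_\omega$ would occur with $\cos\theta<\sigma$, because equality gives an equilibrium. At such a phase, $\sigma\theta-\sin\theta$ is smaller than at the next saddle phase to the right. Since $E\ge0$ and $H$ is nonincreasing, that saddle phase could never be reached. So no return occurs.

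The trajectory is therefore eventually a bounded graph $V(\theta)>V_\omega$ solving $\mathcal C[V]=c$. This is a scalar differential equation with periodic coefficients, so the sequence $V(2\pi k)$ is monotone and converges. On $[2\pi k,2\pi k+2\pi]$, define $W_k>V_\omega$ by

$$\Phi(W_k)=\Phi(V)+\ell_k,$$

where $\ell_k\ge0$ is affine, vanishes at one end, and makes the two end values of $W_k$ equal. Extend $W_k$ periodically. Both $\ell_k$ and $\ell_k'$ tend to zero uniformly, and so does $W_k-V$ on the defining interval. Hence $\mathcal C[W_k]\to c$ uniformly, which gives $c_+\le c$, a contradiction.

If $\inf\theta=-\infty$, the same argument on the branch $V<V_\omega$ gives $c_-\ge c$. The phase is therefore bounded.

*Necessity.* Let $|\sigma|<1$ and $c\ge c_+$. For each $c'\in(c,c+1)$, choose $W>V_\omega$ with $\mathcal C[W]<c'$. At a maximum of $W$, (9) gives $-aW^2-bW<c+1$. Hence $W\le V_2$ for a constant $V_2$ independent of $c'$. By (11), when $c$ is replaced by $c'$, every trajectory starting with $V>V_2$ stays above $W$ and has $\theta\to\infty$.

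Attraction of a given initial state to a hyperbolic sink persists under small parameter changes. Thus no state with $V>V_2$ is attracted to the sink at the parameter value $c$, and (4) is not AGAS.

For $c\le c_-$, take $c'\in(c/2,c)$ and $W<V_\omega$ with $\mathcal C[W]>c'$. At a minimum of $W$, one has $-aW^2-bW>c/2$, so $W\ge V_1>0$ uniformly in $c'$. The same argument applies to the initial states with $V<V_1$. ∎

**Corollary 1 (Closed-form condition).** *Let $\sin\phi\ge0$, $|\sigma|<1$, and $M=G(V_\omega)+\frac23k_pU\max\{1,1/\beta\}$. Model (4) is AGAS if*

$$2Zv_0(\cos\phi+k_v\sin\phi)>\frac\kappa{k_o}\,UM\eta .\tag{12}$$

*In particular, if $\Delta\omega=0$ and $|\sigma|<1$, it is AGAS for all $k_o,k_v>0$ provided that*

$$2Zv_0\sin\phi\ge UM.\tag{13}$$

*Proof.* Put $u=V/V_\omega$ and $\Lambda(u)=\ln u-1+1/u$. Then

$$E=\kappa\big[Z\Lambda(u)+k_pV_\omega\cos\phi\,\Lambda(1/u)\big].$$

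By convexity, $(1-ty)^{-1}\le1-t+tu$ for $0\le t\le1$. Therefore

$$\Lambda(u)=y^2\int_0^1\frac{t\,dt}{1-ty}\le\frac{y^2(1+2u)}6 .$$

Applying this to $u$ and to $1/u$ yields

$$2E\le\kappa uy^2\Big[G(V_\omega)+\frac Z3\Big(\frac1u-1\Big)+\frac{k_pV_\omega\cos\phi}3(u-1)\Big].$$

On $\{|h|\le2B\}$, one has $1/u-1\le2BV_\omega/c$ and $u-1\le2B/(|a|V_\omega)$. At most one of these two differences is positive. Hence the bracket is at most $M$.

By (7), inequality (8) then holds with $S=E$, $B_*=B$, $\rho=D/(2uM)$, and $m=D/(2\kappa)$. Since $D^2\ge4|a|cu$, one has $2\rho m\ge2|a|c/(\kappa M)$, which exceeds $B\eta$ by (12). Lemmas 1–3 now show that (4) is AGAS.

For $\Delta\omega=0$, one has $\kappa/k_o=k_v$, and $\sigma$ and $M$ do not depend on $k_o$ or $k_v$. Since $\eta<1$, (13) implies (12). ∎

### C. Explicit Conditions with Current Dynamics

Assume that $x>l\Delta\omega$. For a physical line, $x-l\Delta\omega=l_g$, so this only requires a positive grid inductance. Define

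$$\gamma=\frac{k_v}{x+l\kappa}>0,\quad \mu=1-k_ol\gamma\in(0,1),\quad A=jl\kappa(\gamma V_\omega-I_0),\quad g=\frac{l_a\kappa U}Z .$$

For two free parameters $0<\lambda\le\frac12$ and $s>0$, and for $\nu\in\{0,1\}$, put

$$\begin{aligned}T&=1+r\gamma-2\lambda(1-\mu), & Q_\nu&=V_\omega(s+T-2\nu\lambda\mu),\\ r_1&=r-k_o\lambda(l+2l_a), & r_2&=r_a-\frac{\gamma r_a^2}{4(1-\lambda)}-2k_o\lambda l_a .\end{aligned}$$

The stability conditions are $r_1>0$, $r_2>0$, and

$$\frac1{k_p}\Big[s(\beta-2\lambda)-\frac{(s+\mu\beta-T)^2}{4\mu}\Big]+\gamma\Re A\ \ge\ \frac UZ\Big[T|\sigma|+\sqrt{T^2+(\mu\kappa/k_o)^2}\Big],\tag{14}$$

$$\epsilon:=\frac{sv_0}{k_p}-\frac{(|A-sV_\omega|+g)^2}{4r_1}-\frac{g^2}{4r_2}\ >\ \frac{\kappa Q_1U\eta}{2k_o\lambda Z}.\tag{15}$$

The Lyapunov function is built from the variables

$$\tilde i=i_a-I(\theta),\quad \tilde\chi=\chi-I(\theta),\quad \xi=\tilde i-\gamma w,\quad f(\theta)=\frac UZ(\sigma-\cos\theta),\quad \zeta=\tilde i_d+f .$$

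Define $S=S_1+S_2$, where

$$S_1=\frac l2|\xi|^2+\frac{l_a}2|\tilde\chi|^2+\frac{\mu\gamma}{2k_o}w^2,\qquad S_2=\frac\mu{k_o}fw+\frac s{k_ok_p}\,yw .$$

Note that $yw=w^2/V\ge0$. The following calculation repeatedly uses the identity $w=V_\omega y+yw$.

**Lemma 4 (Dissipation inequality).** *If $r_1,r_2>0$ and (14) holds, then along (3), for $\nu=0$ and $\nu=1$,*

$$\dot S+2k_o\lambda(S_1+\nu S_2)\le-\epsilon y^2-Q_\nu fy .\tag{16}$$

*Proof.* By (5), $\dot V=-k_o(\beta w+k_pV\zeta)$. Since $I'=j(I_0-I)$, the current equation in (3) reads

$$l\dot{\tilde i}=(1+jk_v)w+\dot V/k_o-r_a\psi-(z+jl\kappa y)\tilde i-jl\kappa yI_0 .$$

Substitute $\tilde i=\xi+\gamma w$ and $yw=w-V_\omega y$. The choice of $\gamma$ cancels the imaginary part of the coefficient of $w$, and

$$l\dot\xi=-(z+jl\kappa y)\xi+(1-r\gamma)w+Ay-r_a\psi+\mu\dot V/k_o .\tag{17}$$

Moreover,

$$l_a\dot{\tilde\chi}=r_a\psi-l_a\kappa yI',\qquad \tilde\chi-\xi=\gamma w-\psi,\qquad \frac{d(yw)}{dV}=\frac{w+V_\omega y}V .$$

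Differentiating $S$ with these relations gives the identity

$$\begin{aligned}\dot S={}&-r|\tilde i|^2-r_a|\psi|^2-\gamma w^2-\mu k_pV\zeta^2-\frac{sv_0}{k_p}y^2\\&+(1+r\gamma)w\tilde i_d-(s+\mu\beta)w\zeta-sV_\omega y\zeta\\&+y\langle\tilde i,A\rangle+\gamma r_aw\psi_d-l_a\kappa y\langle\tilde\chi,I'\rangle-\Big(\frac{s\beta}{k_p}+\gamma\Re A-\frac{\mu\kappa}{k_o}f'\Big)yw .\end{aligned}\tag{18}$$

To this, add

$$\begin{aligned}2k_o\lambda(S_1+\nu S_2)={}&k_o\lambda\big(l|\tilde i|^2+l_a|\tilde\chi|^2\big)-2\lambda(1-\mu)w\tilde i_d+\lambda\gamma w^2\\&+2\nu\lambda\Big(\mu fw+\frac s{k_p}yw\Big).\end{aligned}$$

The coefficient of $w\tilde i_d$ becomes $T$. Write $Tw\tilde i_d=Tw\zeta-Twf$ and $sV_\omega y\zeta=sV_\omega y\tilde i_d+sV_\omega yf$. The terms then fall into four groups.

First, the terms containing $\zeta$ satisfy

$$-\mu k_pV\zeta^2-(s+\mu\beta-T)w\zeta\le\frac{(s+\mu\beta-T)^2}{4\mu k_p}\,yw .$$

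Second, let $T_\nu=T-2\nu\lambda\mu$, so that $0<T_\nu\le T$. The terms containing $f$ are

$$-T_\nu fw-sV_\omega fy=-Q_\nu fy-T_\nu f\,yw .$$

Third, the resulting coefficient of $-yw$ is

$$\frac1{k_p}\Big[s(\beta-2\nu\lambda)-\frac{(s+\mu\beta-T)^2}{4\mu}\Big]+\gamma\Re A+T_\nu f-\frac{\mu\kappa}{k_o}f' .$$

The absolute value of $T_\nu f-\mu\kappa f'/k_o$ is at most the right side of (14). This coefficient is therefore nonnegative.

Fourth, use $|I'|=U/Z$, $|\tilde\chi|\le|\tilde i|+|\psi|$, and

$$\gamma r_aw\psi_d-\gamma(1-\lambda)w^2\le\frac{\gamma r_a^2}{4(1-\lambda)}|\psi|^2 .$$

The remaining terms are then at most

$$-r_1|\tilde i|^2-r_2|\psi|^2+|y|\big[(|A-sV_\omega|+g)|\tilde i|+g|\psi|\big]-\frac{sv_0}{k_p}y^2\le-\epsilon y^2 .$$

Adding the four groups proves (16). ∎

**Theorem 2 (Almost-global stability with current dynamics).** *Let $r>0$, $x>l\Delta\omega$, and $|\sigma|<1$. Suppose that some $\lambda\in(0,\frac12]$ and $s>0$ satisfy $r_1>0$, $r_2>0$, (14), and (15). Then every trajectory of (3) converges to an equilibrium, and (3) is AGAS.*

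*Proof. Compactness.* Since $\epsilon>0$ and $f$ is bounded, the right side of (16) is bounded above. The case $\nu=1$ thus bounds $S$ above along every trajectory. The sublevel sets of $S$ on the cylinder are compact, because $w^2$ dominates $fw$ as $V\to\infty$ and $yw\to\infty$ as $V\to0$. Each solution therefore exists for all $\tau\ge0$ and stays in a compact set.

*Convergence.* For $\nu=1$, (16) has the form (8) with

$$\rho=k_o\lambda,\qquad m=\epsilon/\kappa^2,\qquad B_*=Q_1U/(\kappa Z).$$

Condition (15) says that $m>B_*\eta/(2\rho)$. At the zeros of $P$, one has $f=0$ and hence $S\ge0$. By Lemma 3, either $y\in L^2$ or the phase is bounded. For $\nu=0$, (16) gives

$$\dot{\mathcal L}\le-2k_o\lambda S_1-\epsilon y^2,\qquad \mathcal L=S+\frac{Q_0}\kappa\int_\alpha^\theta f .$$

So a bounded phase also implies $y\in L^2$. By Lemma 1, every trajectory converges, and almost every trajectory converges to the equilibrium at $\alpha$ modulo $2\pi$.

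*Stability.* At the equilibrium with lifted phase $\alpha$, one has $\mathcal L=S=0<P$. By Lemma 3, trajectories starting nearby keep their phase in $(-\alpha,2\pi-\alpha)$. Almost all of them therefore converge to this same equilibrium. Since $\mathcal L$ is continuous and nonincreasing, $\mathcal L\ge0$ in a neighborhood.

If $S_1$ vanishes on a time interval, then $w=\tilde i=\tilde\chi=0$ there, and $\dot V=0$ forces $f=0$. Hence $\mathcal L$ strictly decreases along every nonconstant trajectory. It follows that $\mathcal L>0$ in a punctured neighborhood, and Lyapunov's theorem gives asymptotic stability. ∎

**Corollary 2 (Small power gain).** *Let $r>0$, $x>l\Delta\omega$, and $\gamma r_a<4$. There is $k_p^*>0$, independent of $p_r$, such that (3) is AGAS whenever $k_p<k_p^*$ and $|\sigma|<1$.*

*Proof.* Choose $\lambda<\frac12$ so small that $r_1,r_2>0$, and set $s=T-\mu=r\gamma+(1-2\lambda)(1-\mu)>0$. By (5), $\beta\to1$ as $k_p\to0$, uniformly in $|\sigma|<1$. The left sides of (14) and (15) then tend uniformly to $+\infty$, while the right sides stay bounded. ∎

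### D. Exact Criterion for Small Observer Gain

In this subsection $r,x>0$. The ratio $\Delta\omega/k_o$ is fixed, for example at zero, and so are all parameters other than $k_o$ and $\Delta\omega$. Model (4) then has the form $\dot X=k_oF(X)$ with $X=(V,\theta)$, where $F$ and $p_\pm$ do not depend on $k_o$. The letter $K$ denotes positive constants that may change from line to line. These constants, and those in $O(\cdot)$, do not depend on $k_o$ or on the initial state.

**Lemma 5 (Uniform trapping).** *There is a compact subset of the cylinder, independent of $k_o$, in which every trajectory of (3) eventually remains when $k_o$ is sufficiently small.*

*Proof.* Let $N=V+|i_a|+|\chi|$ and $E_c=\frac l2|i_a|^2+\frac{l_a}2|\chi|^2$. From (3),

$$\dot E_c=-r|i_a|^2-r_a|\psi|^2-k_pVi_d^2+k_vVi_q+O(|i_a|).\tag{19}$$

The correction $\Delta v$ cancels in the combination $\hat v-k_oli$:

$$\frac d{d\tau}(\hat v-k_oli)=-k_o\big[(1+j\Delta\omega/k_o)\hat v-r_an\psi-U-zi\big].$$

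Thus $R=|\hat v-k_oli|$ is locally Lipschitz in time, with $R-V=O(k_oN)$ and $\dot R=O(k_o(1+N))$. Almost everywhere,

$$\begin{aligned}\frac d{d\tau}\frac{R^2}{2k_o}&=-V^2+r_aV\psi_d+V(ri_d-xi_q)+O(N+k_oN^2),\\ \frac d{d\tau}(l_aR\chi_d)&=r_aV\psi_d+O(N+k_oN^2).\end{aligned}$$

Define

$$S_0=E_c+\frac{k_v}x\Big(\frac{R^2}{2k_o}-l_aR\chi_d\Big).$$

In $\dot S_0$, the terms $Vi_q$ and $V\psi_d$ cancel, and $-k_pVi_d^2+(k_vr/x)Vi_d\le KV$. For small $k_o$, it follows that

$$\dot S_0\le K-N^2/K,\qquad (V^2+k_oN^2)/K\le k_oS_0\le KN^2 .$$

The lower bound uses $l_aR|\chi|\le R^2/(4k_o)+k_ol_a^2|\chi|^2$ and $R^2\ge V^2/2-k_o^2l^2|i|^2$.

Hence $N$ is bounded on each trajectory, and $\limsup k_oS_0\le K$, so that $\limsup V\le K$. Equation (19) now gives $\limsup E_c\le K$. Finally, $\dot V=k_o[v_0-V(1+k_pi_d)]$ with $v_0>0$ keeps $V$ away from zero and gives $\liminf V\ge1/K$. ∎

The next proof uses the following case of Meyer's theorem [14]. A smooth Morse–Smale field $F$ without closed orbits on a closed manifold admits a smooth function $L$ with three properties. Its critical points are the zeros of $F$. Elsewhere, $dL(F)<0$. Near each zero, $-dL(F)$ is at least a positive multiple of the squared distance to that zero.

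**Theorem 3 (Exact criterion with current dynamics).** *In the setting of this subsection, let $p_r\notin\{p_-,p_+\}$. There is $k_o^*>0$ such that, for $0<k_o<k_o^*$, model (3) is AGAS if and only if $p_-<p_r<p_+$.*

*Proof.* Let $i^{\rm qs}(X)$ be the quasi-steady current used to derive (4). It is smooth, since the linear equation defining it has determinant $ZG(V)>0$. Put

$$e_1=i_a-i^{\rm qs},\qquad e_2=\chi-i^{\rm qs},\qquad E_f=\tfrac l2|e_1|^2+\tfrac{l_a}2|e_2|^2 .$$

On any compact set, (3) gives

$$\begin{aligned}\dot X&=k_o\big[F(X)+O(|e_1|)\big],\\ l\dot e_1&=-ze_1-k_pV\Re e_1-r_a(e_1-e_2)+O(|\dot X|),\\ l_a\dot e_2&=r_a(e_1-e_2)+O(|\dot X|).\end{aligned}$$

Consequently,

$$\dot E_f\le-E_f/K+Kk_o\big(|F|\sqrt{E_f}+E_f\big).\tag{20}$$

*Case $p_-<p_r<p_+$.* By Theorem 1, the reduced model is AGAS. A closed orbit or saddle loop would divide the cylinder into two positively invariant open sets, only one of which contains the sink. So neither exists.

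Take an annulus $V_1\le V\le V_2$ that contains the projection of the set in Lemma 5 and on whose boundary $F$ points strictly inward. Cap each boundary circle with a disc containing a single hyperbolic source, from which all other orbits of the disc exit. By the Poincaré–Bendixson theorem, the extended field on the sphere is Morse–Smale.

Since the zeros of $F$ are hyperbolic, Meyer's function satisfies $\nabla L\cdot F\le-|F|^2/K$ and $|\nabla L|\le K|F|$ on the annulus. Along (3), therefore,

$$\dot L\le-k_o|F|^2/K+Kk_o|F|\sqrt{E_f}.$$

Adding (20) and using Young's inequality gives, for small $k_o$,

$$\frac d{d\tau}(L+E_f)\le-(k_o|F|^2+E_f)/K$$

on the set of Lemma 5, enlarged to contain neighborhoods of the equilibria. Thus every trajectory converges to an equilibrium. The function $L+E_f$ has a strict local minimum at the equilibrium with $\theta=\alpha$, which is therefore asymptotically stable. Lemma 1(a) shows that (3) is AGAS.

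*Case $p_r>p_+$.* Choose $W>V_\omega$ with $\mathcal C[W]<c$, and choose $V_2>\max W$ so large that $\dot V<0$ on $V=V_2$ in (4). Consider the open set

$$\{W(\theta)<V<V_2,\ E_f<\varepsilon\}.$$

For small $\varepsilon$, the error $O(|e_1|)$ does not change the strict inward direction on $V=V_2$ or, by (11), on $V=W$. For this $\varepsilon$ and small $k_o$, (20) gives $\dot E_f<0$ on $E_f=\varepsilon$. The set is thus positively invariant, and $\theta\to\infty$ within it. So (3) is not AGAS.

*Case $p_r<p_-$.* The same argument applies to $\{V_1<V<W(\theta),\ E_f<\varepsilon\}$, with $W<V_\omega$, $\mathcal C[W]>c$, and $V_1>0$ small. ∎

## IV. Numerical Evaluation

The values below are obtained by substitution into the stated conditions. The data are those of [1]: $k_p=0.02$, $v_r=U=1$, $\Delta\omega=0$, $x/r=7$, and $Z=1/\mathrm{SCR}$, where SCR is the short-circuit ratio. The filter capacitor is omitted. Then $\sigma=1/\sqrt{50}-Zp_r$ and $\beta=v_0=1+0.02p_r$.

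### A. Reduced Model

For $\mathrm{SCR}\le10$ and $|\sigma|<1$, one has $v_0>0.828$. Hence

$$2v_0\sin\phi>1.63\qquad\text{and}\qquad M/Z<1.19,$$

so (13) holds. The reduced model is therefore AGAS on the whole range $|\sigma|<1$, for every $k_o$ and $k_v$.

Theorem 1 of [1] cannot cover this range. It requires $I_R<2(\pi-\alpha)$ for a phase-excursion integral $I_R$. As $\sigma\to-1$, the right side tends to zero, while $I_R$ has a positive limit.

For other gains, $|\sigma|<1$ need not suffice. Take $\phi=\pi/2$, $Z=U=v_r=1$, $\Delta\omega=0$, $k_p=2$, and $k_v=1/4$. The test function $W=1/(12+8\sin\theta)$ takes values in $[1/20,1/4]$ and gives

$$\mathcal C[W]/k_o=W/2+W^2(1/2-2\cos\theta)\ge W/2-3W^2/2\ge0.02125 .$$

At $p_r=-0.49$, one has $\sigma=0.49$ and $c/k_o=0.02$, so $c<c_-$. A stable equilibrium exists, but the model is not AGAS by Theorem 1.

### B. Sixth-Order Model

Setting 1 of [1] has $k_o=0.1$, $k_v=2$, $r_a=0.5$, $k_a=10$, and $l_f=0.313$. Take $l=l_f+x$ and $s=0.5$. The left sides of (14) and (15) are concave in $\beta$, and the right sides increase with $\lvert\sigma\rvert$. It is thus enough to evaluate them at the ends of each power range. Table I lists the worst cases, with left sides rounded down and right sides rounded up.

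**Table I. Conditions of Theorem 2 for Setting 1**

| SCR | Range | $\lambda$ | $\gamma$ | $\mu$ | $A$ | $r_1$ | $r_2$ | (14) | (15) |
|---|---|---|---|---|---|---|---|---|---|
| 1 | $-1<\sigma<1$ | 0.2 | 1.599 | 0.792 | $-0.258+0.380j$ | 0.113 | 0.373 | $13.8>3.1$ | $22.9>6.7$ |
| 2 | $-1<\sigma<1$ | 0.2 | 3.046 | 0.754 | $-0.320+0.447j$ | 0.053 | 0.260 | $12.9>6.0$ | $19.8>13.2$ |
| 5 | $-1\le p_r\le1$ | 0.1 | 6.662 | 0.660 | $-0.506+0.609j$ | 0.022 | 0.036 | $16.1>10.6$ | $7.5>4.5$ |

The sixth-order model is AGAS in all three cases. At SCR 1 and 2, the result extends up to the power-transfer limit in both directions. Theorem 2 is inconclusive for Setting 1 at SCR 10 and for Setting 2 of [1] ($k_o=0.01$, $k_v=20$) at SCR 1 to 10, because $\gamma r_a>4$ there.

## V. Conclusion

For the reduced OBS model, the sufficient conditions of [1] have been replaced by a necessary and sufficient condition on the power reference. For the sixth-order model on a lossy series RL connection, almost-global asymptotic stability has been proved under explicit algebraic conditions. The exact criterion, away from its two limits, also governs that model when the observer gain is small and the frequency deviation is scaled with it.

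The conditions of Theorem 2 are only sufficient, and Theorem 3 gives no numerical value for $k_o^*$. Capacitor dynamics, current limiting, nonzero observer inductance, and multi-inverter networks are not covered.
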